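\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\LL{\mathcal{L}}
\def\eps{\varepsilon}

\begin{document}

\title{Memory of Markov feedbacks under additive L\'evy noise and applications to conditional McKean-Vlasov control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares feedback and open-loop controls for conditional McKean-Vlasov jump diffusions, when the value is a function of both the initial state and the initial law. We treat drift controls in the unit ball, an additive common Brownian noise observed by the controller, and an additive idiosyncratic L\'evy noise $L$. Feedbacks are Lipschitz in the state.

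Suppose that $L$ has no Gaussian part and has Blumenthal-Getoor index less than one. We prove that every open-loop control is a limit of Markov feedbacks, run on the same noise, if and only if the dimension is at least two and the L\'evy measure is singular. The same condition decides whether the two value functions agree for all bounded continuous rewards. Adding independent coordinates with non-degenerate Gaussian part does not change the answer.

We then work out two examples:
\begin{itemize}
\item Stable noise. With independent symmetric stable coordinates, feedbacks can replace open-loop controls exactly when at least two indices are less than one. With rotationally invariant stable noise they never can.
\item A linear-quadratic relative performance problem, whose feedback value we find explicitly for integrable noise satisfying the criterion.
\end{itemize}
\end{abstract}

\textbf{Keywords:} Jump diffusion; common noise; conditional McKean-Vlasov equation; feedback control; open-loop control; singular L\'evy measure.

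\section{Introduction}

A Markov feedback sees the present state of a system, while an open-loop control may use the initial state and the whole past of the noise. In classical stochastic control the extra information is usually worthless. One explanation is the mimicking theorem of Gy\"ongy \cite{G}: the one-time marginals of an It\^o process can be reproduced with Markovian coefficients. Brunick \& Shreve \cite{BS} reproduce functionals of the path as well, by adding them to the state.

For McKean-Vlasov control with a reward averaged over the population, the reduction to Markovian controls is carried out by Lacker \cite{La} and, with common noise, by Lacker, Shkolnikov \& Zhang \cite{LSZ}. Bayraktar, Cosso \& Pham \cite{BCP} study a value function of the pair (state, law), for open-loop controls that do not depend on the initial state.

Our starting point is Agram \& \O ksendal \cite{AO}. In their model the common noise is Brownian, the jumps are idiosyncratic, and the value $\Phi$ is the reward of a particle started at $x$ in a population started from $\mu$. One feedback steers both the particle and the population. Open-loop controls are left there for future work. We ask:
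\begin{center}
\emph{For which noises does $\Phi$ stay the same when open-loop controls are allowed?}
\end{center}
Mimicking does not answer this. The particle may want the population to move in the direction opposite to its own. A shared feedback must then recognise the particle from its position alone, after infinitely many jumps and in the middle of the crowd.

We answer the question for drift controls in a ball, Lipschitz feedbacks and additive noise, with the common noise observed. If the idiosyncratic noise has no Gaussian part and has index less than one, the values agree for all bounded continuous rewards exactly when the dimension is at least two and the L\'evy measure is singular. Theorem \ref{main} also allows independent diffusive coordinates.

Hiding information in the last digits of a state or a control is an old idea in decentralised control; see Bismut \cite{Bi} and Sandell \& Athans \cite{SA}. Here the noise destroys those digits at an infinite rate, so they have to be repaired continually. That a bounded drift can dominate stable noise of index less than one at small scales is known from Tanaka, Tsuchiya \& Watanabe \cite{TTW} and Silvestre, Vicol \& Zlato\v s \cite{SVZ}. Those effects occur for rotationally invariant noise, for which our answer is negative. In the opposite direction, Lowther \cite{Lo} gives conditions under which limits of one-dimensional Markov processes remain Markov.

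To our knowledge, the following points are new:
\begin{itemize}
\item Under the above criterion we approximate the control process itself, in $L^1$ and on the same noise. Thus the whole path is reproduced, and no memory variable is added to the state.
\item The criterion is necessary as well as sufficient. It separates processes with smooth densities and comparable symbols, such as $|y_1|^\alpha+|y_2|^\alpha$ and $|y|^\alpha$ in the plane, for $\alpha<1$.
\item The proof rests on an arbitrarily small drift that removes the binary digits of each jump, finest first, and on an entropy bound for the resulting law.
\end{itemize}
Three tools are borrowed. The quotient of a mollified flux by a mollified density comes from superposition principles (Figalli \cite{F}). Averaging a Bhattacharyya bound over a random code is classical (Gallager \cite{Ga}). Combining a weak type estimate with positivity follows De Philippis \& Rindler \cite{DR}.

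Section 2 sets up the problem. Section 3 constructs the correcting drift, and Section 4 turns it into a feedback. Section 5 proves the converse and the characterisation. Section 6 contains the examples.

\section{Preliminaries}

\subsection{Measures and mollifiers}

We write $\|\cdot\|$ for the total variation norm and $\LL(Y;E)$ for the measure $P(\{Y\in\cdot\}\cap E)$. ``Singular'' refers to Lebesgue measure, and the zero measure is singular. Filtrations satisfy the usual conditions.

For a finite measure $\lambda$ on $\RR^n$, put
\[
H_N(\lambda)=\sum_Q\sqrt{\lambda(Q)},
\]
where $Q$ runs over the dyadic cubes of side $2^{-N}$. The functional $H_N$ is subadditive. By the Cauchy-Schwarz inequality,
\begin{equation}\label{CS}
H_N(\lambda)^2\le \lambda(\RR^n)\cdot\#\{Q:\lambda(Q)>0\}.
\end{equation}

In any dimension, let $\phi$ be the probability density proportional to $\prod_j\exp(-\sqrt{1+x_j^2})$. Let $\phi_\eta$ be the density of $\eta V$, where $V$ has density $\phi$. Every derivative of $\phi$ is bounded by a multiple of $\phi$. For $\eta=2^{-N}$ we have
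\begin{equation}\label{moll}
\int_{\RR^n}\sqrt{\lambda*\phi_\eta}\,dx\le\sum_Q\sqrt{\lambda(Q)}\int_{\RR^n}\sup_{y\in Q}\sqrt{\phi_\eta(x-y)}\,dx\le C\eta^{n/2}H_N(\lambda).
\end{equation}

\subsection{The control problem}

Fix $T>0$ and $\theta\in\RR^d$, and let $U$ be the closed unit ball of $\RR^d$. Let $B$ be a real Brownian motion (the common noise), $L$ a L\'evy process in $\RR^d$, and $\xi$ a random vector with law $\mu$, all independent. We consider
\begin{equation}\label{state}
X_t=\xi+\int_0^t a_s\,ds+\theta B_t+L_t,\qquad \mu_t=\LL(X_t\,|\,\mathcal F^B_t).
\end{equation}

\begin{definition}
\begin{itemize}
\item An \emph{open-loop control} is a $U$-valued field $a_t(x)$, jointly measurable for the predictable $\sigma$-field of $(B,L)$ and the Borel $\sigma$-field of $\RR^d$. It acts in \eqref{state} through $a_t=a_t(\xi)$.
\item A \emph{feedback} is a $U$-valued field $u(t,x)$, predictable for the filtration of $B$ and Lipschitz in $x$ with a deterministic constant. It acts through $a_t=u(t,X_{t-})$.
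\item A \emph{smooth Markov feedback} is a feedback of the form $u(t,x,B_t)$, where $u$ is a deterministic smooth function with bounded derivatives.
\end{itemize}
\end{definition}

\begin{remark}
Since $\mu_t$ is adapted to $B$, feedbacks include the admissible controls $u(t,X_t,\mu_t)$ of \cite{AO} that are uniformly Lipschitz in the state. Our negative results hold for all feedbacks. Our positive results use smooth Markov feedbacks, which are Markov controls in the sense of \cite{AO} once $B$ is counted as a coordinate of the state. We do not claim that observing $B_t$ can be replaced by observing $\mu_t$.
\end{remark}

Let $X^x$ be the solution started at $x$ under the same control. For bounded continuous $f$ and $g$, with the weak topology on measures, put
\[
J(x,\mu)=\EE\Big[\int_0^T f(t,X^x_t,\mu_t,a_t(x))\,dt+g(X^x_T,\mu_T)\Big].
\]
Let $\Phi(x,\mu)$ be the supremum of $J$ over feedbacks and $\Psi(x,\mu)$ its supremum over open-loop controls. A feedback defines the open-loop control $a_t(x)=u(t,X^x_{t-})$, so $\Phi\le\Psi$.

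Let $e$ be the first coordinate vector. We compare three properties of the noise.
\begin{itemize}
\item[(M)] \emph{Memory.} For every $\mu$ and every open-loop control $a$, there are smooth Markov feedbacks $u_k$ whose solutions $X^k$ satisfy
\[
\EE\int_0^T|u_k(t,X^k_t,B_t)-a_t(\xi)|\,dt\to0 .
\]
\item[(E)] \emph{Equality of values.} $\Phi(x,\mu)=\Psi(x,\mu)$ for all $f,g,x,\mu$.
\item[(S)] \emph{Swap.} There are feedbacks $u_k$ whose solutions $X^{k,+}$ and $X^{k,-}$, started at $0$ and $Te$ respectively, satisfy
\[
\EE\int_0^T|u_k(t,X^{k,\pm}_t)\mp e|\,dt\to0 .
\]
\end{itemize}

\begin{lemma}\label{chain}
For every L\'evy process $L$, (M) implies (E), and (E) implies (S).
\end{lemma}

\dproof
Apply (M) with the initial law $\frac12(\delta_x+\mu)$. The controls then converge both for the start $x$ and for the start $\xi$. Hence $\EE\sup_t|X^k_t-X_t|\to0$ for both starts, and the conditional laws converge weakly in probability. By bounded convergence the rewards converge, which gives (E).

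Next take $f=0$, $g(x,\mu)=\arctan x_1-\int\arctan y_1\,\mu(dy)$ and $(x,\mu)=(0,\delta_{Te})$. The open-loop control with $a(0)=e$ and $a(Te)=-e$ maximises both terms pathwise. Since $\arctan$ is strictly increasing, feedbacks whose rewards tend to $\Psi$ must satisfy
\[
\int_0^T\big(1\mp e\cdot u_k(t,X^{k,\pm}_t)\big)dt\to0\quad\text{in probability}.
\]
Now (S) follows from $|u\mp e|^2\le2(1\mp e\cdot u)$ for $u\in U$.
\fproof

For $0\le n\le d$ we write $x=(x',x'')\in\RR^n\times\RR^{d-n}$ and $L=(L',L'')$. From now on $\nu$ is the L\'evy measure of $L'$. The following conditions will be used; assumptions on a zero-dimensional component are void.
\begin{itemize}
\item[(A)] $L'$ has no Gaussian part, and $\int(|z|^p\wedge1)\,\nu(dz)<\infty$ for some $p\in(0,1)$.
\item[(B)] $L''$ is independent of $L'$, and its Gaussian part is non-degenerate.
\end{itemize}

\section{A small drift that corrects the jumps}

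The next theorem is the main estimate of the paper. A jump in the last $2^{-N}$ units of time has probability of order $2^{-N}$. If its law has a density, it is spread over about $2^{nN}$ cubes, so it contributes about $2^{N(n-1)/2}$ to $H_N$. We show that for singular $\nu$ one can stay below this order.

\begin{theorem}{(Entropy bound)}\label{ent}\\
Assume (A), with $n\ge2$ and $\nu$ singular. Let $\eps\in(0,1)$ and $\delta\in(0,T)$. In the filtration of $(\xi',L')$ there are a progressively measurable process $w$ with $|w|\le\eps$ and a stopping time $\tau$ with $P(\tau\le T)\le\eps$, such that
\[
Y_t=\xi'+L'_t+\int_0^tw_s\,ds\quad\text{and}\quad\lambda_t=\LL(Y_t;t<\tau)
\]
satisfy
\begin{equation}\label{H}
\lim_{N\to\infty}\ \sup_{\delta\le t\le T}\ 2^{-N(n-1)/2}H_N(\lambda_t)=0 .
\end{equation}
\end{theorem}

\dproof
In this proof $|\cdot|$ is the maximum norm. By (A), $L'_t=\gamma t+\sum_{s\le t}\Delta L'_s$ for some $\gamma\in\RR^n$, and the sum converges absolutely. Put $\kappa=(1-p)/2$, fix an integer $M\ge2/\kappa$, and let $k_0\ge1$ be a large integer.

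\medskip\noindent\emph{Step 1: The control.}
The \emph{class} of a jump $z$ is the largest $k\ge k_0$ with $|z|<2^{-k}$, or $k_0$ if there is none. Jumps of class $k$ occur at a rate at most $C2^{pk}$, with $C$ independent of $k_0$. Expanding the absolute value of each coordinate in base two, we write a jump of class $k$ as
\[
z=[z]+\sum_{j>k}2^{-j}z_j,\qquad z_j\in\{-1,0,1\}^n,\quad [z]\in2^{-k_0}\ZZ^n,
\]
where $[z]=0$ if $k>k_0$. If this jump occurs at time $s$, put
\[
v_k=2^{-\kappa k},\qquad \ell_j=2^{-j}/v_k,\qquad \sigma_j=\ell_j(\lfloor s/\ell_j\rfloor+3).
\]
We remove digit $j>k$ by applying the velocity $-v_kz_j$ during $[\sigma_j,\sigma_j+\ell_j)$. This interval lies in $(s+2\ell_j,s+4\ell_j)$, so different digits of one jump use disjoint intervals. The initial point $\xi'$ is processed like a jump of class $k_0$ at time $0$, but is not counted as a jump below.

Put $D_k=4\cdot2^{-k}/v_k$. The jump is \emph{active} at time $t$ if its age $t-s$ lies in $[0,D_k)$. All its digits are removed while it is active. The mean number of jumps of class $k$ in a period of length $D_k$ is
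\[
m_k\le C2^{pk}D_k\le C2^{-\kappa k}.
\]

Let $Z_t=[\xi']+\sum_{s\le t}[\Delta L'_s]$. Let $\tau$ be the first time at which some class has more than $M$ active jumps, or $|Z_t|>K$. Every subinterval of $[0,T]$ of length at most $D_k$ lies in one of $T/D_k+1$ or fewer intervals $[iD_k,(i+2)D_k]$. So the first alternative occurs by time $T$ with probability at most
\[
\sum_{k\ge k_0}(T/D_k+1)(2m_k)^{M+1}\le C\sum_{k\ge k_0}2^{-k}.
\]
Before $\tau$, let $w$ be the sum of all the velocities above. From $\tau$ on, let $w=0$. The Euclidean norm of $w$ is at most $\sqrt n(M+1)\sum_{k\ge k_0}v_k$. We fix first $k_0$ and then $K$ so large that this bound is at most $\eps$, $D_{k_0}\le\delta$ and $P(\tau\le T)\le\eps$. Constants may now depend on $k_0$ and $K$, but not on $t$ or $N$.

\medskip\noindent\emph{Step 2: Residuals.}
Fix $t\in[\delta,T]$. Almost surely there is no jump at time $t$. The \emph{reach} of an active jump of class $k$ is the integer $r\ge k$ with $2\ell_r\le t-s<4\ell_r$. Its digits $j>r$ have been removed and its digits $j<r$ are untouched. Let $R$ be the part of $z-[z]$ not yet removed. Since $v_k\sigma_r\in2^{-r}\ZZ$,
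\begin{equation}\label{res}
R\in2^{-r}\ZZ^n+v_kt\{-1,0,1\}^n,\qquad|R|\le2^{-k},\qquad|R-(z-[z])|\le2^{1-r}.
\end{equation}
On $\{t<\tau\}$ we have
\begin{equation}\label{Y}
Y_t=\gamma t+Z_t+\sum_{\text{active jumps}}R ,
\end{equation}
and $Z_t$ ranges over a fixed finite set. Given the number of active jumps in each class, their ages are independent and uniform. Hence their reaches are independent, with
\begin{equation}\label{geo}
P(r\ge k+i)=2^{-i},\qquad i\ge0 .
\end{equation}

\medskip\noindent\emph{Step 3: A summable bound.}
Let $N>k_0$. Let $k_1<\dots<k_q$ be the classes smaller than $N$ that have an active jump, and put $k_{q+1}=N$. For $i\le q$, let $r_i$ be the minimum of $k_{i+1}$ and the largest reach of an active jump of class at most $k_i$. Put
\[
h_i=r_i-k_i\ge0,\qquad g_i=k_{i+1}-r_i\ge0 .
\]
We call $(k_i,g_i)_{i\le q}$ the \emph{type} of the configuration, and we split $\lambda_t$ according to the type. Before $\tau$, at most $Mi\le Mk_i$ active jumps have class at most $k_i$.

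We first bound the mass of a type. The probability that each of the classes $k_1,\dots,k_q$ has an active jump is at most $\prod_im_{k_i}$. Condition on the numbers of these jumps, each at most $M$. For each $i$, some jump of class at most $k_i$ has reach at least $r_i$, and there are at most $Mk_i$ ways to choose it. The intervals $[k_i,r_i)$ are disjoint. So a jump chosen for all $i$ in a set $I$ has $r-k\ge\sum_{i\in I}h_i$. By \eqref{geo} and independence, the mass of the type is at most
\begin{equation}\label{mass}
\prod_{i\le q}Ck_i\,2^{-\kappa k_i}\,2^{-h_i}.
\end{equation}

Next we count cubes. Let $\vartheta_k\in[0,2^{-k})$ be $v_kt$ modulo $2^{-k}$. By \eqref{res}, a residual of class $k_l$ can be written as $\vartheta_{k_l}y+R'$, with $y\in\{-1,0,1\}^n$, $R'\in2^{-r}\ZZ^n$ and $|R'|\le2^{1-k_l}$. The sum of the terms $\vartheta_{k_l}y$ takes at most $(2M+1)^{nq}$ values. Cutting the binary expansion of $R'$ at the places $k_{l+1},\dots,k_{q+1}$ gives
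\[
\Big|R'-\sum_{i=l}^qR'_i\Big|\le2^{-N},\qquad R'_i\in2^{-r_i}\ZZ^n,\qquad|R'_i|\le2^{1-k_i}.
\]
Here we used that $\min(r,k_{i+1})\le r_i$. For fixed $i$, the sum of the pieces $R'_i$ over all jumps takes at most $(Ck_i2^{h_i})^n$ values. The rounding errors and the residuals of the classes $k\ge N$ add up to at most $M(q+2)2^{-N}$. By \eqref{Y}, the number of cubes charged by the type is at most
\begin{equation}\label{count}
C\prod_{i\le q}Ck_i^n\,2^{nh_i}.
\end{equation}

We combine \eqref{CS}, \eqref{mass} and \eqref{count} with $\sum_i h_i\le N-\sum_i g_i$. The contribution of the type to $2^{-N(n-1)/2}H_N(\lambda_t)$ is at most
\[
C\prod_{i\le q}Ck_i^{(n+1)/2}\,2^{-\kappa k_i/2}\,2^{-(n-1)g_i/2}.
\]
This does not depend on $N$ or $t$. Since $n\ge2$, its sum over all types is at most
\[
C\prod_{k\ge k_0}\big(1+Ck^{(n+1)/2}2^{-\kappa k/2}\big)<\infty .
\]
By dominated convergence, it remains to show that the contribution of each fixed type tends to zero, uniformly in $t$.

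\medskip\noindent\emph{Step 4: Use of singularity.}
The type with $q=0$ contributes at most $C2^{-N(n-1)/2}$. Fix a type with $q\ge1$, and let constants depend on it. Jumps of class at most $k_q$ have finite rate. One of them has reach at least $N-g_q$, and hence age at most $C2^{-N}$. Call such a jump \emph{fresh}. In particular the type has mass at most $C2^{-N}$.

Let $\beta>0$. Since $\nu$ is singular, there is a compact Lebesgue null set $F$ such that jumps of class at most $k_q$ with size outside $F$ have rate at most $\beta$. Consider the event that some fresh jump has size outside $F$, or is accompanied by another jump of class at most $k_q$ and age at most $\beta$. It has probability at most $C\beta2^{-N}$. As $Y_t$ is bounded on $\{t<\tau\}$, it charges at most $C2^{nN}$ cubes. By \eqref{CS}, this event contributes at most $C\sqrt\beta$.

Outside this event, and for large $N$, there is exactly one fresh jump, and its size lies in $F$. The other active jumps of class at most $k_q$ have reach bounded in terms of $\beta$. By \eqref{res}, the sum of their residuals takes at most $C_\beta$ values. The classes strictly between $k_q$ and $N$ have no active jump. By \eqref{res} and \eqref{Y}, $Y_t$ lies in one of $C_\beta$ translates of the $C2^{-N}$-neighbourhood of $F$. The volume of this neighbourhood tends to zero, so these translates meet $o(2^{nN})$ cubes, uniformly in $t$. By \eqref{CS}, this part contributes $o(1)$. Letting $N\to\infty$ and then $\beta\to0$ proves \eqref{H}.
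\fproof

\section{Feedback approximation of open-loop controls (I): The singular case}

The control of Section 3 uses the past. We first show how to replace such a control by a feedback, and what is forgotten in doing so.

Let $X_t=\xi+\int_0^tb_s\,ds+L_t$, where $b$ is progressively measurable for the filtration $(\mathcal F_t)$ of $(\xi,L)$ and takes values in a closed convex subset of the unit ball. Let $\tau$ be a stopping time with $P(\tau>T)>0$. For an event $E$, put
\[
\rho^E_t(x)=\EE[\phi_\eta(x-X_t);E,\,t<\tau],\qquad j^E_t(x)=\EE[b_t\,\phi_\eta(x-X_t);E,\,t<\tau],
\]
and define
\begin{equation}\label{u}
u(t,x)=j^\Omega_t(x)/\rho^\Omega_t(x).
\end{equation}
The function $u$ takes values in the same convex set, is measurable in $t$, and has bounded $x$-derivatives of all orders. Let $P_{s,t}$ be the transition kernels of the equation with drift $u$ and noise $L$. Put $\widehat X_t=X_t+\eta V$, where $V$ has density $\phi$ and is independent of $(\xi,L)$.

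\begin{lemma}\label{leak}
For $s\le t\le T$ and $E\in\mathcal F_s$,
\[
\big\|\LL(\widehat X_t;E)-\LL(\widehat X_s;E)P_{s,t}\big\|\le2P(E,\tau\le t)+\frac C\eta\int_s^t\!\!\int\rho^E_r\wedge\rho^{E^c}_r\,dx\,dr,
\]
where $C$ depends only on the dimension.
\end{lemma}

\dproof
Let $\varphi\in C_c^\infty$ with $|\varphi|\le1$, and put $v(r,\cdot)=P_{r,t}\varphi$. Then $|v|\le1$, the $x$-derivatives of $v$ are bounded, and $v$ solves the backward Kolmogorov equation in time-integrated form. With $\sigma=s\vee(\tau\wedge t)$, It\^o's formula gives
\[
\EE[v(\sigma,\widehat X_\sigma)-v(s,\widehat X_s);E]=\int_s^t\!\!\int(j^E_r-u\rho^E_r)\cdot\nabla v\,dx\,dr .
\]
Replacing $\sigma$ by $t$ changes the left side by at most $2P(E,\tau\le t)$. On the right side,
\[
j^E-u\rho^E=\frac{j^E\rho^{E^c}-j^{E^c}\rho^E}{\rho^E+\rho^{E^c}} .
\]
We have $|j^E|\le\rho^E$ and $|\nabla j^E|+|\nabla\rho^E|\le C\rho^E/\eta$, and likewise for $E^c$. So the divergence of this field is bounded by $C\eta^{-1}\rho^E\wedge\rho^{E^c}$. An integration by parts finishes the proof.
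\fproof

Thus the feedback keeps two groups of particles apart if their overlap is $o(\eta)$. Theorem \ref{ent} provides exactly this order.

\begin{theorem}{(Markov feedbacks have memory)}\label{pos}\\
Assume (A), with $n\ge2$ and $\nu$ singular. Then (M) holds. No assumption is made on $L''$ or on its dependence on $L'$.
\end{theorem}

\dproof
We replace the state by $(X-\theta B,B)$, the noise by $(L,B)$, and $U$ by $U\times\{0\}$, and we keep the names $X,L,U$. The first $n$ coordinates of the noise are still $L'$. We must now find deterministic feedbacks for $X_t=\xi+\int_0^ta_s\,ds+L_t$.

\medskip\noindent\emph{Step 1: Sampled controls.}
The given control is an $L^1$-limit of controls of the form $F_i(\xi,L_{t_1},\dots,L_{t_i})$ on $[t_i,t_{i+1})$, where $0=t_0<\dots<t_m=T$ and the $F_i$ are Lipschitz and $U$-valued. This follows from the density of step processes and of Lipschitz cylinder functions, followed by projection onto $U$. So we may assume that $a$ has this form. Since
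\[
L_{t_i}=X_{t_i}-X_0-\sum_{l<i}(t_{l+1}-t_l)F_l,
\]
induction gives $F_i=G_i(X_{t_0},\dots,X_{t_i})$, with $G_i$ Lipschitz and $U$-valued. For a feedback $u$ with solution $\widetilde X$, put
\[
\mathcal E=\sum_{i<m}\EE\int_{t_i}^{t_{i+1}}\big|u(t,\widetilde X_t)-G_i(\widetilde X_{t_0},\dots,\widetilde X_{t_i})\big|\,dt .
\]
If $\widetilde X_0=\xi$, the numbers $\Delta_i=\EE\int_0^{t_i}|u(t,\widetilde X_t)-a_t|\,dt$ satisfy $\Delta_{i+1}\le C\Delta_i+\mathcal E$. It is therefore enough to make $\mathcal E$ small. In the rest of the proof, $C$ depends only on the dimension, the grid and the functions $G_i$.

\medskip\noindent\emph{Step 2: Encoding.}
Let $\eps\in(0,1/4)$. Choose $\delta\in(0,\eps)$ smaller than every $t_{i+1}-t_i$ and such that $\EE[|L_\delta|\wedge1]\le\eps$. Put $s_i=t_i+\delta$. By tightness there is a Borel map $\pi$ into a finite set $\Gamma$ of points such that $\EE[|\pi(X_t)-X_t|\wedge1]\le\eps$ for all $t\le T$ and all $U$-valued controls.

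Take $w$ and $\tau$ from Theorem \ref{ent}. For $i<m$ and $c\in\Gamma$, let $\omega_{i,c}$ be a vector of $\RR^n$ of length at most $\eps$, to be chosen. We identify $\RR^n$ with the span of the first $n$ coordinate vectors. Define $X$ recursively from the $U$-valued control
\[
b_t=(1-2\eps)G_i(\Lambda_0,\dots,\Lambda_i)+w_t+\omega_{i,\Lambda_i}1_{\{t<s_i\}},\qquad t\in[t_i,t_{i+1}),
\]
where $\Lambda_i=\pi(X_{t_i})$. With $\eta=2^{-N}$ and $t\ge s_i$, put
\[
O_i(t)=\sum_{c\ne c'}\int\rho_t^{\{\Lambda_i=c\}}\wedge\rho_t^{\{\Lambda_i=c'\}}\,dx .
\]

We have $X'_t=Y_t+A_t(\Lambda_0,\dots,\Lambda_{m-1})$, where $A_t$ is a deterministic function on $\Gamma^m$ and $Y$ does not depend on $\omega$. Let $\psi_t=\lambda_t*\phi_\eta$. Projection onto $\RR^n$ can only increase an overlap, so
\[
O_i(t)\le\sum_{\mathbf c,\mathbf c'\in\Gamma^m:\ c_i\ne c'_i}\ \int_{\RR^n}\sqrt{\psi_t(y)\,\psi_t\big(y+A_t(\mathbf c)-A_t(\mathbf c')\big)}\,dy .
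\]
The difference $A_t(\mathbf c)-A_t(\mathbf c')$ equals $\delta(\omega_{i,c_i}-\omega_{i,c'_i})$ plus terms that do not involve $\omega_{i,\cdot}$. Draw the $\omega_{i,c}$ independently and uniformly from the ball of radius $\eps$ in $\RR^n$. The difference then has a density bounded independently of $t$ and $N$. So the average of $O_i(t)$ over $\omega$ is at most a constant, independent of $t$ and $N$, times $(\int\sqrt{\psi_t})^2$. By \eqref{moll} and \eqref{H}, this is $o(\eta)$, uniformly in $t\in[s_i,T]$. We can therefore fix $N$ and $\omega$ such that $\eta\le\eps$ and
\begin{equation}\label{O}
\sum_{i<m}\Big(O_i(s_i)+O_i(T)+\frac1\eta\int_{s_i}^TO_i(t)\,dt\Big)\le\eps .
\end{equation}

\medskip\noindent\emph{Step 3: Decoding.}
Define $u$ by \eqref{u}, and let $\widetilde X$ be its solution started at $\widehat X_0=\xi+\eta V$. Lemma \ref{leak} with $E=\Omega$ gives
\begin{equation}\label{marg}
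\|\LL(\widetilde X_t)-\LL(\widehat X_t)\|\le2\eps .
\end{equation}
For $t\ge s_i$, let $\hat c_i(t,x)$ be the first $c\in\Gamma$, in some fixed order, that maximises $\rho_t^{\{\Lambda_i=c\}}(x)$. Then
\begin{equation}\label{dec}
P\big(\hat c_i(t,\widehat X_t)\ne\Lambda_i\big)\le\eps+O_i(t).
\end{equation}
Put $\widetilde\Lambda_i=\hat c_i(s_i,\widetilde X_{s_i})$. We claim that
\begin{equation}\label{joint}
\|\LL(\widetilde\Lambda_i,\widetilde X_t)-\LL(\Lambda_i,\widehat X_t)\|\le C\eps,\qquad s_i\le t\le T .
\end{equation}
For $t=s_i$ this follows from \eqref{O}, \eqref{marg} and \eqref{dec}. For later $t$, the Markov property gives $\LL(\widetilde X_t;\widetilde\Lambda_i=c)=\LL(\widetilde X_{s_i};\widetilde\Lambda_i=c)P_{s_i,t}$, and $P_{s_i,t}$ contracts total variation. Apply Lemma \ref{leak} to $E=\{\Lambda_i=c\}$ and sum over $c$. The additional error is at most $2\eps+C\eta^{-1}\int_{s_i}^TO_i\le C\eps$. This proves \eqref{joint}.

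By \eqref{dec} and \eqref{joint}, $\hat c_i(t,\widetilde X_t)=\widetilde\Lambda_i$ outside an event of probability at most $C\eps+O_i(t)$. The choice of $\pi,\delta,\eta$ gives $\EE[|\Lambda_i-\widehat X_{s_i}|\wedge1]\le C\eps$. By \eqref{joint}, such a bound also holds for $\widetilde\Lambda_i-\widetilde X_{s_i}$. Finally, $\EE[|\widetilde X_{s_i}-\widetilde X_{t_i}|\wedge1]\le2\eps$. Hence
\begin{equation}\label{mem}
\EE\big[|\hat c_i(t,\widetilde X_t)-\widetilde X_{t_i}|\wedge1\big]\le C\eps+O_i(t),\qquad s_i\le t\le T .
\end{equation}

\medskip\noindent\emph{Step 4: The feedback follows the decoded past.}
For $t\in[s_i,t_{i+1})$, put $\widehat G(t,x)=G_i(\hat c_0(t,x),\dots,\hat c_i(t,x))$. Under $P(\cdot\,|\,t<\tau)$, the variable $u(t,\widehat X_t)$ is the conditional expectation of $b_t$ given $\widehat X_t$. Jensen's inequality and \eqref{dec} give
\[
\EE|u(t,\widehat X_t)-\widehat G(t,\widehat X_t)|\le2\eps+\EE|b_t-\widehat G(t,\widehat X_t)|\le C\eps+2\sum_{l\le i}O_l(t).
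\]
By \eqref{marg}, the same bound holds with $\widetilde X_t$ on the left, for a larger $C$. Since $G_i$ is bounded and Lipschitz, \eqref{mem} lets us replace $\widehat G(t,\widetilde X_t)$ by $G_i(\widetilde X_{t_0},\dots,\widetilde X_{t_i})$, at a cost $C(\eps+\sum_{l\le i}O_l(t))$. The intervals $[t_i,s_i)$ have total length at most $m\eps$. Integrating in time and using \eqref{O}, we get $\mathcal E\le C\eps$.

\medskip\noindent\emph{Step 5: The initial condition and smoothness.}
Given $V=y$, the process $\widetilde X-\eta y$ starts at $\xi$ and solves the equation with feedback $u(t,x+\eta y)$. This shift changes the conditional error by at most $C\eta|y|$. Averaging over $y$, we find one $y$ for which the shifted feedback has $\mathcal E\le C\eps$. Finally we mollify this feedback in $t$. The values stay in $U$ and the Lipschitz constant in $x$ does not grow. By Gronwall's lemma, the solutions and the controls converge as the mollification is removed.
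\fproof

\begin{remark}
\begin{itemize}
\item Under the hypotheses of Theorem \ref{pos}, an arbitrarily small drift can almost stop mixing on $[0,T]$. Let $\theta=0$, do not append $B$, and take $m=1$, $G_0=0$ and $\xi$ uniform on two points $x\ne y$. Then $|u|\le2\eps$. Use \eqref{mem} at $t=T$ and fix $V$ as in Step 5. This gives drifts, smooth in space, for which $\|\LL(X^x_T)-\LL(X^y_T)\|\to2$ as $\eps\to0$.
\item By scaling, $U$ may be any ball centred at $0$. If the control values are unconstrained, a bounded continuous mean-field drift $\alpha(t,X_t,\mu_t)$ may therefore be added to \eqref{state}. Given a solution with a bounded control $a$, apply the theorem to the total drift $\alpha+a$. The controls $u_k(t,x,B_t)-\alpha(t,x,\mu)$ then approximate $a$.
\end{itemize}
\end{remark}

\section{Feedback approximation of open-loop controls (II): Obstructions}

We now show that in the remaining cases a feedback cannot even swap two particles.

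\begin{theorem}{(Failure of the swap)}\label{neg}\\
Property (S) fails in each of the following cases:
\begin{itemize}
\item[(a)] (B) holds, and either $n=0$ or $\nu$ is not singular.
\item[(b)] (B) holds and $n=1$.
\item[(c)] The coordinates of $L$ are independent standard symmetric stable processes with indices $\alpha_j\in(0,2]$, and $\alpha_j\ge1$ for all $j\ge2$.
\end{itemize}
\end{theorem}

\dproof
Suppose that (S) holds. Along a subsequence it holds conditionally on almost every path of $B$. Fix such a path and subtract $\theta B$ from the state. We may thus assume that $\theta=0$ and that the $u_k$ are deterministic.

\medskip\noindent\emph{Case (b).}
Let $\overline X^{k,\pm}$ be the solutions started at $0$ and $Te$ with drift $(e\cdot u_k)e$, both driven by $L$. The deleted part of the drift is bounded and lies in the range of the Gaussian part of $L''$. By Girsanov's theorem, $P(\overline X^{k,\pm}\in A)\le C\,P(X^{k,\pm}\in A)^{1/2}$ for every measurable set $A$ of paths, with $C$ independent of $k$. Hence
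\[
\int_0^Te\cdot u_k(t,\overline X^{k,\pm}_t)\,dt\to\pm T\quad\text{in probability}.
\]
Write $\overline X^{k,-}_t-\overline X^{k,+}_t=y^k_te$. Then $y^k_0=T$, and $y^k_T\to-T$ in probability. But $|\dot y^k|\le\mathrm{Lip}(u_k)|y^k|$, so $y^k$ stays positive. This is a contradiction.

\medskip\noindent\emph{Cases (a) and (c).}
In case (c), take $n=1$ if $\alpha_1<1$ and $n=0$ otherwise. If $n=0$, put $\zeta=0$. If $n\ge1$, choose $\lambda>0$ and a probability density $m$ on $\RR^n$ with $\lambda m(z)dz\le\nu$. Then put $\zeta=(\zeta',0)$, where $\zeta'$ has density $m$ and is independent of $L$. In all cases $L_s+\zeta$ has a density $h_s$ for $s>0$. Put $h^+_s=h_s(\cdot-se)$ and $h^-_s=h_s(\cdot-(T-s)e)$. We claim that
\begin{equation}\label{TV}
\int_0^T\big\|\LL(X^{k,\pm}_s+\zeta)-h^\pm_s\big\|\,ds\to0 .
\end{equation}

We treat the sign $+$; the other is identical. By $L^1$-approximation, we may assume in the proof of \eqref{TV} that $m$ is smooth with compact support. Define the vector measures
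\[
I_r(dz)=\EE\big[u_k(r,X^{k,+}_r)-e;\ X^{k,+}_r-re\in dz\big].
\]
By (S), $\eps_k=\int_0^T\|I_r\|\,dr\to0$. It\^o's formula gives Duhamel's identity, in the sense of distributions:
\begin{equation}\label{duh}
\LL(X^{k,+}_s-se+\zeta)-h_s=-\sum_{j=1}^d\int_0^s\partial_jh_{s-r}*I^j_r\,dr .
\end{equation}
For $j\le n$ we have $\|\partial_jh_t\|_{L^1}\le\|\partial_jm\|_{L^1}$. For $j>n$ this norm is at most $Ct^{-1/2}$ in case (a), and at most $Ct^{-1/\alpha_j}$ in case (c). These bounds are integrable on $(0,T)$ unless $\alpha_j=1$. This proves \eqref{TV} if no index equals one.

Otherwise, convolve \eqref{duh} in space with a smooth compactly supported probability density $\chi$, and call the result $D$. Apply Lemma \ref{CZ} of the Appendix to the terms with $\alpha_j=1$, and Chebyshev's inequality to the others. This shows that $\{|D|>\sqrt{\eps_k}\}\subset[0,T]\times\RR^d$ has measure at most $C\sqrt{\eps_k}$, uniformly in $\chi$. Moreover $D\ge-h*\chi$, and $D$ has integral zero. Therefore, with integrals over $[0,T]\times\RR^d$,
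\[
\tfrac12\|D\|_{L^1}=\int D^-\le\|h*\chi-h\|_{L^1}+\int h\wedge\sqrt{\eps_k}+\sup_{|A|\le C\sqrt{\eps_k}}\int_Ah .
\]
Let $\chi$ shrink to $\delta_0$, use lower semicontinuity of total variation, and then let $k\to\infty$. This proves \eqref{TV}.

Now let $X^{k,s,z}$ be the solution started from $z$ at time $s$, and put
\[
F^\pm_k(s,z)=\EE\int_s^T|u_k(t,X^{k,s,z}_t)\mp e|\,dt .
\]
Then $0\le F^\pm_k\le2T$ and $F_k^++F_k^-\ge2(T-s)$. If $n\ge1$, we realise $L$ as the sum of a compound Poisson process, with rate $\lambda$ and jump law $\LL(\zeta)$, and an independent L\'evy process. Let $T_1,\dots,T_{\mathcal N}$ be the jump times of the former in $[0,T]$. The compensation formula and the strong Markov property give
\begin{align*}
\lambda\int_0^T\EE F^\pm_k(s,X^{k,\pm}_s+\zeta)\,ds&=\EE\sum_{i\le\mathcal N}F^\pm_k(T_i,X^{k,\pm}_{T_i})\\
&\le\EE\Big[\mathcal N\int_0^T|u_k(t,X^{k,\pm}_t)\mp e|\,dt\Big]\to0 .
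\end{align*}
If $n=0$, the integral on the left tends to zero by the Markov property. By \eqref{TV}, in both cases
\[
2\int_0^T(T-s)\int h^+_s\wedge h^-_s\,dz\,ds\le\int_0^T\!\!\int\big(F_k^+h^+_s+F_k^-h^-_s\big)\,dz\,ds\to0 .
\]
For $s\ge T/4$, however, $h_s$ is the convolution of $h_{T/4}$ with a probability measure. So $\|h_s^+-h_s^-\|_{L^1}\to0$ as $s\to T/2$, and the left side is a positive constant. This is a contradiction.
\fproof

Combining Lemma \ref{chain} with Theorems \ref{pos} and \ref{neg}, we obtain our main result.

\begin{theorem}{(When feedbacks can replace open-loop controls)}\label{main}\\
Consider the system \eqref{state} with controls in the unit ball. Let $0\le n\le d$, and assume (A) and (B). The following are equivalent:
\begin{itemize}
\item[(i)] $n\ge2$ and the L\'evy measure $\nu$ of $L'$ is singular.
\item[(ii)] Every open-loop control is a limit of smooth Markov feedbacks, in the sense of (M).
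\item[(iii)] $\Phi=\Psi$ for all bounded continuous rewards.
\item[(iv)] Two particles can be swapped, in the sense of (S).
\end{itemize}
\end{theorem}

\section{Examples}

\subsection{Stable noise}

Suppose that two independent coordinates of $L$ are stable with indices less than one. Together they satisfy (A), and their L\'evy measure is carried by the two axes. So Theorem \ref{pos} applies. If at most one index is less than one, we reorder the coordinates and apply Theorem \ref{neg}(c). For rotationally invariant noise we apply Theorem \ref{neg}(a), with $n=d$ if $\alpha<2$ and $n=0$ if $\alpha=2$. With Lemma \ref{chain}, this gives the following.

\begin{theorem}
\begin{itemize}
\item Let $L$ have independent standard symmetric stable coordinates with indices $\alpha_1,\dots,\alpha_d\in(0,2]$. Each of (M), (E) and (S) holds if and only if at least two of the indices are less than one.
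\item Let $L$ be rotationally invariant and $\alpha$-stable, with $\alpha\in(0,2]$. Then (M), (E) and (S) all fail.
\end{itemize}
\end{theorem}

For $d\ge2$ and a common index $\alpha<1$, Theorem \ref{main} gives the same contrast after the jumps larger than one are deleted. The noise then has the second moments assumed in \cite{AO}.

\subsection{A linear-quadratic relative performance problem}

Assume that $L_1$ and $\mu$ have finite first moments, and write $\bar\mu=\int y\,\mu(dy)$. An agent chooses a rule that everybody will follow. The agent pays for its own effort and wants to finish ahead of the conditional mean:
\[
J(x,\mu)=\EE\Big[-\frac12\int_0^T|a_t(x)|^2dt+e\cdot(X^x_T-\bar\mu_T)\Big].
\]
With $c=1-\mu(\{x\})$, this can be written as
\[
J=e\cdot(x-\bar\mu)+T\Big(c+\frac{c^2}2\Big)-\frac12\EE\int_0^T|a_t(x)-ce|^2dt-\int_{y\ne x}\EE\int_0^T\big(1+e\cdot a_t(y)\big)dt\,\mu(dy).
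\]
The optimal open-loop control is $a(x)=ce$, with $a(y)=-e$ for $y\ne x$. Under (M), applied with the initial law $\frac12(\delta_x+\mu)$, feedbacks make the last two terms arbitrarily small. Conversely, feedbacks that do so at $(0,\delta_{Te})$ give (S). We arrive at the following result.

\begin{theorem}
Assume (A), (B) and finite first moments. If $n\ge2$ and $\nu$ is singular, the feedback value of this problem is
\begin{equation}\label{LQ}
\Phi(x,\mu)=e\cdot(x-\bar\mu)+T\Big(c+\frac{c^2}2\Big),\qquad c=1-\mu(\{x\}).
\end{equation}
Otherwise $\Phi(0,\delta_{Te})$ is strictly smaller than the right side of \eqref{LQ}.
\end{theorem}

\begin{remark}
The HJB equation of \cite{AO}, as applied in the linear-quadratic example there, inserts one constant control value in the dynamics of both $x$ and $\mu$. For the present problem that equation is solved by $e\cdot(x-\bar\mu)$, which agrees with \eqref{LQ} only when $\mu=\delta_x$. The reason is that a feedback acts on $\mu$ through all its values, and not only through its value at $x$.
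\end{remark}

\section{Summary}
\begin{itemize}
\item We have compared Lipschitz feedbacks with open-loop controls, for drift controls in a ball, additive noise and an observed common Brownian motion.
\item Under (A) and (B), feedbacks approximate all open-loop controls, and the value functions agree for all bounded continuous rewards, exactly when $n\ge2$ and $\nu$ is singular.
\item For independent symmetric stable coordinates with any indices in $(0,2]$, the condition is that at least two indices are less than one.
\item We have not treated state-dependent noise coefficients, or general singular L\'evy measures of index at least one.
\end{itemize}

\section{Appendix: A weak type estimate}

We use the Calder\'on-Zygmund theorem on spaces of homogeneous type \cite[Chapter III]{CW} in the following form. Let $\varrho$ be a quasi-norm on a Euclidean space, homogeneous for a family of anisotropic dilations. Suppose that an operator is bounded on $L^2$ and is given, away from the support of its argument, by convolution with a kernel $K$. If, for some $A$,
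\begin{equation}\label{hor}
\sup_{y\ne0}\int_{\varrho(x)>A\varrho(y)}|K(x-y)-K(x)|\,dx<\infty,
\end{equation}
then the operator is of weak type $(1,1)$.

\begin{lemma}\label{CZ}
Let $p_t$ be the density on $\RR^d$ with Fourier transform $\exp(-t\sum_l|y_l|^{\alpha_l})$, where $\alpha_l\in(0,2]$. Suppose that $\alpha_j=1$. Then $Sf(s)=\int_{-\infty}^s\partial_jp_{s-r}*f(r)\,dr$ satisfies
\[
|\{|Sf|>\beta\}|\le C\beta^{-1}\|f\|_{L^1},\qquad \beta>0,\quad f\in (L^1\cap L^2)(\RR^{1+d}).
\]
\end{lemma}

\dproof
The kernel is $K(t,z)=1_{\{t>0\}}\partial_jp_t(z)$. Its Fourier multiplier has modulus at most $|y_j|/\sum_l|y_l|^{\alpha_l}\le1$, so $S$ is bounded on $L^2$. Put $\varrho(t,z)=|t|+\sum_l|z_l|^{\alpha_l}$. The measure $K\,dt\,dz$ is invariant under the dilations $(t,z_l)\mapsto(\lambda t,\lambda^{1/\alpha_l}z_l)$. So it suffices to check \eqref{hor} for shifts with $\varrho=1$.

The derivatives of $p_t$ in $t$ and $z$ are integrable at $t=1$. By scaling,
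\[
\|\partial_tK(t,\cdot)\|_{L^1}\le Ct^{-2},\qquad\|\partial_lK(t,\cdot)\|_{L^1}\le Ct^{-1-1/\alpha_l}.
\]
This bounds the part of \eqref{hor} with $t\ge2$. For large $A$, the remaining part is at most
\[
2\sum_l\int_0^3\int_{|z_l|>1}|K(t,z)|\,dz\,dt .
\]
For $l\ne j$, the inner integral is $Ct^{-1}\int_{|z_l|>1}p_t\,dz\le C$. For $l=j$, it is twice the Cauchy density at the point $1$, which is at most $Ct$. Hence \eqref{hor} holds.
\fproof

\end{document}
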